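# Retractions in Chance and the Description Length of the Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian retracts a theory *in chance* when her expected degree of belief in it drops as the sample grows. Nature can force such retractions, but how large can their total be? For a normal mean of any dimension, the total over all theories and all sample sizes is shown to be at most $4\ln(1/w)$, where $w$ is the prior probability of the true world. Nothing is assumed about the question or about the rest of the prior. Similar bounds hold for coins, for curve fitting, and for models with bounded likelihood ratios. No method as accurate as the Bayesian can improve the guarantee by more than a factor of four, and choosing the shortest description can be exponentially worse. Unlike Solomonoff's bound on prediction, which it resembles, the result fails for arbitrary i.i.d. models.

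## 1 Introduction

Suppose that a scientist updates her degrees of belief by conditioning on an ever larger random sample. Her opinions jitter with each observation. Average the jitter away, and some systematic movement remains: one false theory gains favor and loses it, then another, and then perhaps the first again. How much of that can happen on the way to the truth?

Kelly (2007, section 17) introduces the relevant quantity. A Bayesian's *retraction in chance* of a theory is the drop in her expected degree of belief from one sample size to the next, and her total is the sum over theories and sample sizes. He shows how nature can force such retractions in a question about a bivariate normal mean, and he observes that Bayesians incur some avoidable ones as well. He gives no upper bound. The same essay treats description length as the basis of a rival, and circular, account of simplicity.

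This paper shows that description length supplies the upper bound. Assign prefix code words to countably many mean vectors, and give prior probability at least $2^{-k}$ to a vector whose word has $k$ bits. If that vector is true, the Bayesian's total retractions in chance are at most $(4\ln 2)k$, which is less than three retractions per bit. The bound holds in every dimension and for every question about the mean, wherever the false hypotheses are placed.

## 2 Standard Bounds

Four lines of earlier work come close to the question. None of them, so far as I know, bounds the total in terms of the weight of the true world.

### 2.1 Forcing

Kelly and Mayo-Wilson (2010a) extend the efficiency argument for Ockham's razor to randomized methods. For sampled data, they show that a chain of $k+1$ answers, each approximable by the next, forces worst-case retractions in chance of at least $k$ from every consistent method (2010b). Genin (2018) constructs methods whose chance of producing the true answer never drops by more than a prescribed amount. These results concern what all methods must suffer or what specially designed methods can avoid. They set no ceiling on what conditioning does.

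### 2.2 Prediction

If the truth has prior probability $w$, the expected Kullback-Leibler errors of a Bayesian's successive *predictions* sum to at most $\ln(1/w)$ (Solomonoff 1978; cf. Barron 1998 for continuous priors). The minimum description length (MDL) rule, which selects the most probable hypothesis, can have total squared error of order $1/w$ (Poland and Hutter 2006). For predictions made with a hypothesis drawn from the posterior, Poland (2008) obtains bounds that involve the entropy of the whole prior. In each case the cost is predictive error. But belief can pass from one group of theories to another with almost no change in the resulting predictions.

### 2.3 Martingale Variation

One might try to bound the movement of expected belief by the expected movement of actual belief. Averaged over a prior with entropy $H$, the latter is at most $\sqrt{2NH}$ over $N$ observations (Neyman 2013). The growth in $N$ cannot be removed, even with two hypotheses (Mertens and Zamir 1977). This approach charges for the jitter, so it gives no finite total.

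### 2.4 Expected Posteriors

Expected belief in the true hypothesis never drops (Francetich and Kreps 2014). The work closest to the present paper is that of Hart and Rinott (2022), who study expected belief in a false hypothesis. They show that it can rise and fall many times, even for coin tosses with three hypotheses. They also obtain its asymptotic rate in exponential families and prove unimodality for certain conjugate priors. The results below bound the combined height of all the falls, for all hypotheses at once and for arbitrary priors.

## 3 The Gaming Table

Imagine a table of gamblers, one for each hypothesis, each starting with a fortune equal to his prior probability. At each observation, a gambler's fortune is multiplied by the likelihood ratio of his hypothesis to the true one. No one has a favorable bet, and the gambler who represents the truth just keeps his initial stake $w$. The posterior probability of a hypothesis is its gambler's *share* of the money at the table.

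A gambler can expect his share to grow if he tends to win when the others lose. Call two gamblers *rivals* if the product of their fortunes shrinks in expectation. Three features of the table matter.

1. Apart from a term due to fluctuations in the total amount of money, systematic transfers of shares require rivals.
2. Each gambler places the same bet in every round, so rivals remain rivals. The products of their fortunes therefore form a stock that is used up, in expectation, by the transfers it makes possible.
3. Shares are relative to the total, so a depleted stock can regain importance if the total falls. But the total starts at $1$ and never falls below $w$.

Hence one expects a bounded amount of transfer for each halving of the total, and there are at most $\log_2(1/w)$ halvings. The following sections make that argument exact.[^1]

[^1]: Attention to negatively correlated pairs of posterior draws is suggested by Talagrand's (2003) positivity principle for spin glasses. The accounting with a running minimum resembles the pathwise proofs of Doob's inequalities in (Acciaio et al. 2013). Neither result is used here.

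## 4 Some Models

**Normal means.** A world is a normal distribution on a Euclidean space of any finite dimension, with unknown mean and known, non-singular covariance. Kelly's example is the bivariate case, with the question of how many components of the mean are non-zero.

**Coins.** A world is a chance of heads in $[0,1]$.

**Bounded likelihood ratios.** On the support of the true distribution, each world's density is at most $B$ times the true density, where $B\ge1$. Every model on a finite sample space qualifies, with $1/B$ the least positive chance of an outcome in the true world.

**Curve fitting.** One observes $(x,y)$, where $x$ has a fixed distribution and $y$ is $g(x)$ plus independent standard normal noise. The possible curves $g$ may have any form, provided that they lie within uniform distance $b$ of the true curve.

## 5 Credence and its Retraction

Let $\Theta$ be a measurable space of *worlds*, with measurable singletons. Each world $\theta$ is a distribution with density $f_\theta(x)$, jointly measurable in $\theta$ and $x$, relative to a fixed $\sigma$-finite measure. Let $\pi$ be a prior probability on $\Theta$. Observations $X_1,X_2,\ldots$ are drawn independently from the true world $p\in\Theta$, and $E$ denotes expectation in $p$. Define:

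$$
\begin{aligned}
\ell_\theta(x)&=f_\theta(x)/f_p(x); & L_n(\theta)&=\prod_{i\le n}\ell_\theta(X_i);\\
Z_n&=\int L_n\,d\pi; & \pi_n(d\theta)&=L_n(\theta)\,\pi(d\theta)/Z_n.
\end{aligned}
$$

Thus $E\ell_\theta\le1$, $Z_0=1$, and $\pi_n$ is the posterior. Let

$$w=\pi(\{p\});\qquad D_N=E\ln(1/Z_N).$$

Call $\ln(1/w)$ the *description length* of the truth. The quantity $D_N$ is the expected excess code length of $N$ observations when they are coded using the prior instead of the truth. Since $Z_N\ge w$, one has $D_N\le\ln(1/w)$. Statements about the first $N$ observations presuppose that $D_N$ is finite, so that $Z_0,\ldots,Z_N$ are almost surely positive.

The *expected posterior* is the probability measure $q_n(A)=E\pi_n(A)$. Write $\|q-q'\|=\sup_A|q(A)-q'(A)|$, and define:

$$r_N(p)=\sum_{n<N}\|q_n-q_{n+1}\|;\qquad r(p)=\sup_N r_N(p).$$

A *question* $\Pi$ is a countable, measurable partition of $\Theta$ into answers. Kelly's total retractions in chance satisfy

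$$\sum_{n}\sum_{T\in\Pi}\bigl(q_n(T)-q_{n+1}(T)\bigr)^+\le r(p),$$

with equality when $\Theta$ is countable and the question is which world is true. So a bound on $r(p)$ covers all questions at once. It also covers the randomized method that announces an answer drawn from the posterior, since that method produces $T$ with chance $q_n(T)$.

## 6 Rivalry

Let $\rho$ be a probability measure on $\Theta$, thought of as the scientist's current credence. Her prediction for the next observation, relative to the truth, is

$$u_\rho(x)=\int\ell_\theta(x)\,\rho(d\theta).$$

Consider only those $\rho$ for which $u_\rho>0$ almost surely. After one more observation, her expected credence has density $E[\ell_\theta/u_\rho]$ with respect to $\rho$. Its distance from $\rho$ is the *drift*:

$$d(\rho)=\int\bigl(E[\ell_\theta/u_\rho]-1\bigr)^+\rho(d\theta).$$

Conditioning on the first $n$ observations gives $\|q_n-q_{n+1}\|\le E\,d(\pi_n)$, so

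$$r_N(p)\le\sum_{n<N}E\,d(\pi_n).\tag{1}$$

Two measures of her predictive error are

$$\chi(\rho)=E(u_\rho-1)^2;\qquad \mathrm{KL}(\rho)=E\ln(1/u_\rho).$$

Say that $\theta,\theta'$ are *rivals* if $E[\ell_\theta\ell_{\theta'}]<1$, and define the *rivalry* in $\rho$ as:

$$\kappa(\rho)=\iint\bigl(1-E[\ell_\theta\ell_{\theta'}]\bigr)^+\rho(d\theta)\,\rho(d\theta').$$

For normal means with identity covariance and true mean $\mu$, one has $E[\ell_\theta\ell_{\theta'}]=e^{(\theta-\mu)\cdot(\theta'-\mu)}$. So two means are rivals just in case they make an obtuse angle at the truth.

**Proposition 1 (sources of drift)** $\;d(\rho)\le\kappa(\rho)+\chi(\rho)$.

The next result is the heart of the argument, and it needs no assumption about the model.

**Theorem 2 (rivalry is exhaustible)** *If $w>0$, then*

$$\sum_{n=0}^\infty E\,\kappa(\pi_n)\le2\ln(1/w).$$

*Whether or not $w>0$, the sum over $n<N$ is at most $2+4D_N$.*

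**Corollary 3 (retraction and prediction)** *If $w>0$, then*

$$r(p)\le2\ln(1/w)+\sum_{n=0}^\infty E\,\chi(\pi_n).$$

## 7 Description Length Bounds Retractions

Here is the main result.

**Theorem 4 (retraction bound)** *In each model of section 4, for every prior and every $N$,*

$$r(p)\le C\ln(1/w);\qquad r_N(p)\le2+(C+2)D_N,$$

*where:*

1. *$C=4$ for normal means of any dimension;*
2. *$C=6$ for coins of any bias;*
3. *$C=2+2B$ for bounded likelihood ratios;*
4. *$C=2+2(2+b^2)^2e^{b^2}$ for curve fitting.*

The prior may be continuous away from $p$, or it may have infinite entropy. If $p$ itself has prior probability zero, the first inequality is vacuous, but the second still limits how quickly retractions accumulate.

**Corollary 5 (continuous priors)** *For normal means with identity covariance, let $A_N$ be the ball of radius $N^{-1/2}$ around the true mean. Then*

$$r_N(p)\le5+6\ln\bigl(1/\pi(A_N)\bigr).$$

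Suppose, for example, that the true mean has $k$ non-zero components, and that the prior has a component on the corresponding $k$-dimensional subspace whose density is positive and continuous at the truth. Then $r_N(p)\le3k\ln N+O(1)$, no matter how the rest of the prior is arranged.

The theorem also says something about worlds other than $p$.

**Corollary 6 (sharp hypotheses)** *Let $w>0$, and let $s(\theta)$ be the total retractions in chance of the single answer $\{p\}$ when $\theta$ is true. Then, in any model,*

$$\int s(\theta)\,\pi(d\theta)=w\,r(p).$$

*Hence this average is at most $4/e$ for normal means and at most $6/e$ for coins.*

So for normal means and coins, the oscillations of the kind found by Hart and Rinott have finite total height in almost every world, and their prior average is bounded by an absolute constant. In particular, that holds for the simplest answer in Kelly's example, which says that both components of the mean vanish.

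## 8 Near-Optimality

A method can avoid retractions by suspending judgment for a very long time, so a fair comparison should hold accuracy fixed. Let a *method* assign to each sample non-negative weights on the answers, summing to at most one. Its *chance* of producing an answer is the expected weight of that answer. This covers deterministic choice, randomized choice, degrees of belief, and suspension of judgment. A method is *consistent* if its chance of producing the true answer tends to one in each world. For $0<\alpha\le1$, it is *$\alpha$-competitive* with a prior if that chance is at least $\alpha$ times the Bayesian's, in each world and at each sample size. In this section, the question is which world is true.

**Theorem 7 (lower bound)** *Let $0<w<1$ and $\epsilon>0$. There is a prior on finitely many univariate normal means, giving probability $w$ to mean $0$, such that every consistent, $\alpha$-competitive method has total retractions in chance at least $\alpha\ln(1/w)-\epsilon$ when the mean is $0$.*

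The Bayesian is consistent in such a problem and is $1$-competitive with herself. So the best constant for normal means in theorem 4 lies between $1$ and $4$. I have not determined it.

One might expect the rule that *minimizes* description length to enjoy a similar guarantee. It does not. The example adapts the one that Poland and Hutter (2006) use for squared error.

**Proposition 8 (MDL)** *For each $m\ge1$ and $\epsilon>0$, there are $m+1$ univariate normal means such that, under the uniform prior, the rule that selects the most probable world has total retractions in chance at least $m/2-\epsilon$ in one of them.*

The Bayesian with the same prior retracts at most $4\ln(m+1)$ in every world.

## 9 A Word on Arbitrary Models

Solomonoff's bound and theorem 2 hold in every model, so it is natural to suspect that the hypotheses of theorem 4 are merely technical. In fact, some such hypothesis is necessary.

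**Theorem 9 (no universal bound)** *For each number $c$, there is an i.i.d. model with finitely many outcomes and finitely many worlds, together with a prior and a world $p$, such that $\pi(\{p\})=1/2$ and $r(p)>c$.*

In this model, the Bayesian's expected Kullback-Leibler errors sum to at most $\ln2$. Hence theorem 4 is not a consequence of good prediction alone. The construction divides each piece of evidence into shares, as in secret sharing (cf. Shamir 1979), so that it can be read only from a large group of observations. Different pieces become legible at different sample sizes. In effect, the gamblers get to change their bets, although the sampling is i.i.d. By corollary 6, the failure occurs already for a yes-or-no question, in the sense that the prior average of its retractions is unbounded.

What survives without any assumption is a bound on the average.

**Proposition 10 (entropy bound)** *If $\Theta$ is countable and $\pi$ is positive on each world, then*

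$$\sum_p\pi(\{p\})\,r(p)\le\sum_p\pi(\{p\})\ln\bigl(1/\pi(\{p\})\bigr).$$

This follows from a familiar use of Pinsker's inequality (cf. Montanari 2008, Neyman 2013). For a particular world it yields only $r(p)\le H/w$, where $H$ is the entropy of the prior. That is exponential in the description length and vacuous when $H$ is infinite.

## 10 Ockham, Bayes, and Information

Empirical complexity and description length now have distinct roles in a single account. Empirical complexity gives a lower bound on what every consistent method must retract, in the worst case over an answer. Description length gives an upper bound on what conditioning retracts in a particular world.

The upper bound does not single out any code as correct. Each prior receives the best guarantee in the worlds that it favors, so Kelly's objection to defending a bias by appeal to that bias stands. Nor is theorem 4 the statistical characterization of Ockham strategies that he asks for. It does show that the cost of a bias can be stated in terms of retractions and objective chances. In the models of section 4, halving the weight of the true world adds at most a constant to the guarantee, and no arrangement of the false hypotheses can defeat it.

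## 12 Appendix: Proofs and Lemmas

**Proof of proposition 1.** Write $u=u_\rho$ and $k(\theta,\theta')=E[\ell_\theta\ell_{\theta'}]\in[0,\infty]$. Multiply the identity $1/u+u=2+(u-1)^2/u$ by $\ell_\theta$ and take expectations. All terms are non-negative and $E\ell_\theta\le1$, so

$$E[\ell_\theta/u]+\int k(\theta,\theta')\,\rho(d\theta')\le2+E\bigl[\ell_\theta(u-1)^2/u\bigr].$$

Replace $k$ by the smaller quantity $\min(k,1)$ and rearrange:

$$E[\ell_\theta/u]-1\le\int\bigl(1-k(\theta,\theta')\bigr)^+\rho(d\theta')+E\bigl[\ell_\theta(u-1)^2/u\bigr].$$

The right side is non-negative, so it also bounds the positive part of the left side. Integrate against $\rho(d\theta)$, using $\int\ell_\theta\,\rho(d\theta)=u$. $\dashv$

**Proof of theorem 2.** Let $\mathcal R$ be the set of rival pairs, and define:

$$U_n=\iint_{\mathcal R}L_n(\theta)L_n(\theta')\,\pi(d\theta)\,\pi(d\theta');\qquad Y_n=\min_{i\le n}Z_i;\qquad V_n=U_n/Y_n^2.$$

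The pair $(p,p)$ is not in $\mathcal R$ and $L_n(p)=1$, so

$$U_n\le Z_n^2-w^2.\tag{2}$$

The set $\mathcal R$ does not depend on $n$. Since $X_{n+1}$ is independent of the past,

$$E[U_{n+1}\mid X_1,\ldots,X_n]+Z_n^2\,\kappa(\pi_n)=U_n.$$

Divide by $Y_n^2$, use $Z_n\ge Y_n$, and take expectations:

$$E[U_{n+1}/Y_n^2]+E\,\kappa(\pi_n)\le EV_n.\tag{3}$$

Let $\phi(z)=2\ln(1/z)-w^2/z^2$, which is non-increasing for positive $z\ge w$. It will be shown that

$$V_{n+1}\le U_{n+1}/Y_n^2+\phi(Y_{n+1})-\phi(Y_n).\tag{4}$$

If $Y_{n+1}=Y_n$, then (4) is an equality. Otherwise $Y_{n+1}=Z_{n+1}<Y_n$, so by (2),

$$
\begin{aligned}
V_{n+1}-\frac{U_{n+1}}{Y_n^2}
&\le(Y_{n+1}^2-w^2)\left(\frac1{Y_{n+1}^2}-\frac1{Y_n^2}\right)\\
&=1-\frac{Y_{n+1}^2}{Y_n^2}-\frac{w^2}{Y_{n+1}^2}+\frac{w^2}{Y_n^2}.
\end{aligned}
$$

Now (4) follows from $1-t\le\ln(1/t)$ with $t=Y_{n+1}^2/Y_n^2$.

The increments of $\phi(Y_n)$ are non-negative. So (3), (4), and induction on $N$ yield

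$$EV_N+\sum_{n<N}E\,\kappa(\pi_n)\le V_0+E[\phi(Y_N)-\phi(1)]\le1+E\,\phi(Y_N),$$

where the last step uses $V_0\le1-w^2$ and $\phi(1)=-w^2$.

If $w>0$, then $\phi(Y_N)\le\phi(w)=2\ln(1/w)-1$, which proves the first claim. In any case $\phi(Y_N)\le2\ln(1/Y_N)$, so the second claim follows from lemma 2. $\dashv$

**Proof of corollary 3.** Combine (1), proposition 1, and theorem 2. $\dashv$

**Proof of theorem 4.** Suppose that for each $\rho$,

$$d(\rho)\le\kappa(\rho)+c\,\mathrm{KL}(\rho).\tag{5}$$

Then (1), theorem 2, and part 1 of lemma 1 give

$$r_N(p)\le\min\{2\ln(1/w),\,2+4D_N\}+cD_N.\tag{6}$$

Since $D_N\le\ln(1/w)$, both conclusions follow from (6) with $C=2+c$.

*Bounded likelihood ratios.* Here $u_\rho\le B$, so $\chi(\rho)\le2B\,\mathrm{KL}(\rho)$ by parts 2 and 3 of lemma 1. Proposition 1 gives (5) with $c=2B$.

*Curve fitting.* Let $g_0$ be the true curve and fix $x$. The likelihood ratio of $g$ is $e^{tz-t^2/2}$, where $t=g(x)-g_0(x)\in[-b,b]$ and $z=y-g_0(x)$ is standard normal. Apply lemma 3 and average over $x$. Proposition 1 then gives (5) with $c=2(2+b^2)^2e^{b^2}$.

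*Coins.* Identify worlds with chances of heads, and suppose by symmetry that $p\le1/2$. If $u_\rho\le2$ almost surely, then (5) holds with $c=4$, by the argument for bounded ratios.

Otherwise, let $m=\int\theta\,\rho(d\theta)$. Since $u_\rho(\text{tails})\le2$, it must be that $p>0$ and $m/p>2$. Also $m<1$, because $u_\rho>0$. Direct calculation gives

$$E[\ell_\theta/u_\rho]-1=\frac{(m-\theta)(m-p)}{m(1-m)}.$$

Since $(m-\theta)^+\le m(1-\theta)$, it follows that $d(\rho)\le m-p$. For $u\ge2$, one has $\ln u\le(u-1)\ln2$. So part 2 of lemma 1, restricted to heads, gives

$$\mathrm{KL}(\rho)\ge(1-\ln2)(m-p)\ge(m-p)/4.$$

Again (5) holds with $c=4$.

*Normal means.* It suffices to prove (6) with $c=2$. By an affine change of coordinates, let the covariance be $I$ and the true mean be $0$.

Suppose first that $\pi$ has bounded support. For a positive integer $m$, consider the *slow* model, with the same prior, in which world $\theta$ generates normal observations with mean $\theta/\sqrt m$ and covariance $I$. After $nm$ slow observations, the likelihood ratio is $\exp(\theta\cdot S-n|\theta|^2/2)$, where $S$ is normal with mean $0$ and covariance $nI$. That is also its distribution after $n$ ordinary observations. Marking slow quantities with a prime, one has $q'_{nm}=q_n$ and $D'_{Nm}=D_N$. By the triangle inequality, $r_N(p)\le r'_{Nm}(p)$.

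In the slow model, with $s=|\theta|^2/m$,

$$E(\ell'_\theta-1)^4=e^{6s}-4e^{3s}+6e^s-3=O(m^{-2}),$$

uniformly over the support of $\pi$. By Jensen's inequality, the same bound holds for $E(u'_\rho-1)^4$, uniformly over $\rho$ on that support. Fix $B>1$. By part 3 of lemma 1, every $u>0$ satisfies

$$(u-1)^2\le2B(u-1-\ln u)+(u-1)^4/(B-1)^2.$$

Hence $\chi'(\rho)\le2B\,\mathrm{KL}'(\rho)+O(m^{-2})$. Apply (1), proposition 1, theorem 2, and lemma 1 to the $Nm$ slow steps:

$$r_N(p)\le\min\{2\ln(1/w),\,2+4D_N\}+2BD_N+O(1/m).$$

Let $m\to\infty$ and then $B\downarrow1$.

For general $\pi$, apply this result to $\pi$ conditioned on the ball $A_b=\{|\theta|\le b\}$, and let $b\to\infty$. The weight of the truth is at least $w$. The posterior $\pi_n(\cdot\mid A_b)$ tends to $\pi_n$ in total variation for each sample. So the expected posteriors converge in total variation, and the corresponding values of $r_N$ converge to $r_N(p)$. Finally, the excess code length is

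$$\ln\pi(A_b)-E\ln\int_{A_b}L_N\,d\pi.$$

Once $\pi(A_b)>0$, this is finite by Jensen's inequality, and it tends to $D_N$ by monotone convergence. $\dashv$

**Proof of corollary 5.** Let $\mu$ be the true mean and suppose that $\pi(A_N)>0$. By Jensen's inequality,

$$\ln Z_N\ge\ln\pi(A_N)+\int\ln L_N(\theta)\,\pi(d\theta\mid A_N).$$

On $A_N$, one has $E\ln L_N(\theta)=-N|\theta-\mu|^2/2\ge-1/2$. So $D_N\le\ln(1/\pi(A_N))+1/2$. Apply theorem 4. $\dashv$

**Proof of corollary 6.** The density of $q_n$ with respect to $\pi$ is $h_n(\theta)=E[L_n(\theta)/Z_n]$. The posterior of $\{p\}$ equals $w/Z_n$ on samples with positive $p$-density and vanishes elsewhere. So its expectation in world $\theta$ is $w\,h_n(\theta)$. (This symmetry is proposition 3 of Hart and Rinott 2022.) Therefore

$$\int s\,d\pi=w\sum_n\int(h_n-h_{n+1})^+\,d\pi=w\,r(p).$$

The numerical bounds follow from theorem 4 and $w\ln(1/w)\le1/e$. $\dashv$

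**Proof of theorem 7.** For integers $m\ge1$ and $K\ge2$, take unit variance and the means $0,\theta_1,\ldots,\theta_m$, where $\theta_i=K^{-2i}$. Let $n_j=K^{4j-2}$. In world $0$, at sample size $n_j$, the likelihood ratio of $\theta_i$ is $e^{yG-y^2/2}$, where $G$ is the standardized sample mean and

$$y=\sqrt{n_j}\,\theta_i=K^{2(j-i)-1}.$$

As $K\to\infty$, this ratio tends in probability to $0$ if $i<j$ and to $1$ if $i\ge j$. Furthermore, the total variation distance between samples of size $n_j$ from worlds $0$ and $\theta_j$ tends to $0$.

Let $t=w^{1/m}$. Give prior probability $t^{i-1}(1-t)$ to $\theta_i$, leaving $t^m=w$ for $0$. The worlds $\theta_j,\ldots,\theta_m,0$ have total weight $t^{j-1}$. So the expected posterior of $\theta_j$ at $n_j$ tends to $1-t$ in world $0$, and hence also in world $\theta_j$.

An $\alpha$-competitive method therefore produces $\theta_j$ at $n_j$ with chance at least $\alpha(1-t)-o(1)$ in world $\theta_j$, and hence also in world $0$. The error term is uniform over methods and over $\alpha$. By consistency, the chance of producing $\theta_j$ in world $0$ later tends to zero. So the total retractions in world $0$ are at least $\alpha m(1-w^{1/m})-o(1)$. Since $m(1-w^{1/m})\to\ln(1/w)$, it suffices to choose $m$ and then $K$ large enough. $\dashv$

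**Proof of proposition 8.** Use the means and sample sizes of the preceding proof. Under the uniform prior, the rule selects the mean nearest to the sample mean. At $n_j$ it selects $\theta_j$ whenever $1/K\le G\le K/2$. In world $0$, the chance of that event tends to $1/2$ as $K\to\infty$. For fixed $K$, the chance of selecting $\theta_j$ tends to zero as the sample grows. Sum over $j$ and take $K$ large. $\dashv$

**Proof of theorem 9.** By lemma 4, fix $\sigma$, and with it $J\ge1$, such that $\sum_{j\le J}\delta_j>2c$. Let $\nu$ be the law of $s=(s_1,\ldots,s_J)$, whose coordinates are independent signs with mean $\sigma$.

*Step 1: staggering the evidence.* For an integer $K\ge2$, let

$$N=K^{2J+1};\qquad k_j=K^{2j}\quad(1\le j\le J);\qquad n_i=N-K^{2(J-i)}\quad(0\le i\le J).$$

The ratio $\binom{n_i}{k_j}/\binom N{k_j}$ is the chance that a random $k_j$-subset of $\{1,\ldots,N\}$ misses $N-n_i$ given points. So it lies between $1-x$ and $e^{-x}$, where

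$$x=k_j(N-n_i)/N=K^{2(j-i)-1}.$$

As $K\to\infty$, the ratio therefore tends to $1$ if $j\le i$ and to $0$ if $j>i$.

Let $\beta_j=\sigma\binom N{k_j}^{-1/2}$, which tends to $0$. Attach independent fair signs $\xi_e$ to the subsets $e$ of $\{1,\ldots,N\}$, and define:

$$
\begin{aligned}
\lambda_n(s)&=\prod_{j\le J}\ \prod_{e\subseteq\{1,\ldots,n\},\ |e|=k_j}(1+s_j\beta_j\xi_e);\\
a_j(n)&=E\left[\frac{\sum_s\nu(s)(s_j-\sigma)\lambda_n(s)}{1+\sum_s\nu(s)\lambda_n(s)}\right].
\end{aligned}
$$

For $n\le N$, the logarithm of the $j$th factor of $\lambda_n(s)$ is

$$s_j\beta_j\sum_e\xi_e-\tfrac12\beta_j^2\tbinom n{k_j}+O(\beta_j).$$

By the central limit theorem, jointly in $s$, the variable $\lambda_{n_i}(s)$ converges in distribution to

$$\prod_{j\le i}\exp(s_j\sigma G_j-\sigma^2/2),$$

where the $G_j$ are independent standard normals.

The fraction defining $a_j$ is a bounded, continuous function of the $\lambda_n(s)$. At $n_{j-1}$, the limiting product does not depend on $s_j$, so $a_j(n_{j-1})\to0$. At $n_j$, in the notation of lemma 4, the limiting numerator is $(1-\sigma^2)A_jS_j$ and the limiting denominator is $1+A_j(C_j+\sigma S_j)$. So $a_j(n_j)\to-\delta_j$. Fix $K$ so large that

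$$\sum_{j\le J}|a_j(n_j)-a_j(n_{j-1})|>2c.\tag{7}$$

*Step 2: an i.i.d. model.* Let $R\ge N$ be an integer. An outcome consists of a *name* in $\{0,1,\ldots,R\}$ and a *table* for that name. A table for name $0$ is an element of $\{-1,1\}^J$. A table for name $i>0$ assigns a sign, called a *share*, to each $e\subseteq\{1,\ldots,R\}$ such that $i\in e$ and $|e|\in\{k_1,\ldots,k_J\}$.

In world $p$, the name is uniform and the table is uniform given the name. Each other world is specified by a list $(z_0,\ldots,z_R)$ of tables. In that world, one draws a uniform name $i$ and observes $(i,z_i)$. These worlds are pairwise distinct distributions.

Give $p$ prior probability $1/2$, and distribute the rest as follows. Draw $z_0=s$ from $\nu$. Then, independently for each $j$ and each $e$ of size $k_j$, draw the shares $(z_i(e))_{i\in e}$ from the law whose density, relative to uniform signs, is

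$$1+s_j\beta_j\prod_{i\in e}z_i(e).$$

Under this law, each proper subcollection of the shares of $e$ is uniform.

Let $F$ be the event that the first $N$ names observed are distinct and non-zero. Its complement has chance at most $N^2/R$. On $F$, relabel these names $1,\ldots,N$ in order of appearance, and let $\xi_e$ be the product of the observed shares of $e$. In world $p$, given the names, the $\xi_e$ are independent fair signs.

Now compute, on $F$, the likelihood ratio of the first $n\le N$ observations, averaged over the prior given $s$. A set $e$ with an unobserved member contributes the factor $1$. A fully observed set of size $k_j$ contributes $1+s_j\beta_j\xi_e$. So the averaged ratio is exactly $\lambda_n(s)$.

Let $\psi_j$ equal $s_j-\sigma$ on worlds other than $p$, and let $\psi_j(p)=0$. By the preceding paragraph, the posterior mean of $\psi_j$ at sample size $n$ has expectation $a_j(n)$ given $F$. The values of $\psi_j$ lie in an interval of length $2$, so

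$$\left|\int\psi_j\,dq_n-a_j(n)\right|\le2N^2/R.$$

For the same reason, $|\int\psi_j\,dq-\int\psi_j\,dq'|\le2\|q-q'\|$. Therefore

$$r(p)\ge\sum_{j\le J}\|q_{n_j}-q_{n_{j-1}}\|\ge\frac12\sum_{j\le J}|a_j(n_j)-a_j(n_{j-1})|-\frac{2JN^2}{R}.$$

By (7), this exceeds $c$ when $R$ is large. $\dashv$

**Proof of proposition 10.** Suppose that the entropy $H(\pi)$ is finite. Let $E^*$ denote expectation when the world is drawn from $\pi$, and write $q_n^p$ for the expected posterior in world $p$. Then

$$\pi(\{p\})\,q_n^p(\{\theta\})=E^*[\pi_n(\{p\})\,\pi_n(\{\theta\})].$$

Let $\Delta_n(\theta)=\pi_{n+1}(\{\theta\})-\pi_n(\{\theta\})$. Under $E^*$ the posterior is a martingale, so the displayed quantity changes by $E^*[\Delta_n(p)\Delta_n(\theta)]$ from $n$ to $n+1$. Hence

$$\sum_p\pi(\{p\})\,\|q^p_{n+1}-q^p_n\|\le\tfrac12E^*\Bigl(\sum_\theta|\Delta_n(\theta)|\Bigr)^2.$$

By Pinsker's inequality, the right side is at most the expected relative entropy of $\pi_{n+1}$ with respect to $\pi_n$, which is $E^*H(\pi_n)-E^*H(\pi_{n+1})$. Sum over $n$. $\dashv$

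**Lemma 1 (predictive error)**

1. $\sum_{n<N}E\,\mathrm{KL}(\pi_n)=D_N$.
2. $\mathrm{KL}(\rho)\ge E[u_\rho-1-\ln u_\rho]$, *and the integrand is non-negative.*
3. *If $B\ge1$ and $0<u\le B$, then $(u-1)^2\le2B(u-1-\ln u)$.*

**Proof.** Part 1 is the usual chain rule, obtained by taking logarithms and expectations in $Z_{n+1}=Z_nu_{\pi_n}(X_{n+1})$. Part 2 follows from $Eu_\rho\le1$. For part 3,

$$u-1-\ln u=\int_1^u\frac{t-1}{t}\,dt\ge\frac{(u-1)^2}{2\max(u,1)}.\qquad\dashv$$

**Lemma 2 (running minimum)** *Let $Y_n=\min_{i\le n}Z_i$. Then $E\ln(1/Y_N)\le2D_N+1/2$.*

**Proof.** Let $a=E\ln(1/Y_N)$. By lemma 1, $D_n\le D_N$ for $n\le N$. Since $E(\ln Z_n)^+\le EZ_n\le1$, one has $E(\ln(1/Z_n))^+\le D_N+1$. So $a$ is finite.

Whether or not the minimum changes at $n+1$,

$$\frac{Z_{n+1}}{Y_{n+1}}=\frac{Z_{n+1}}{Y_n}+1-\frac{Y_{n+1}}{Y_n}\le\frac{Z_{n+1}}{Y_n}+\ln\frac{Y_n}{Y_{n+1}}.$$

Since $Z_n$ is a supermartingale, induction gives $E[Z_N/Y_N]\le1+a$. By Jensen's inequality,

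$$a-D_N=E\ln(Z_N/Y_N)\le\ln(1+a)\le a/2+1/4.\qquad\dashv$$

The next lemma is an elementary case of a comparison known for Gaussian mixtures (cf. Jia et al. 2023).

**Lemma 3 (normal mixtures)** *Let $z$ be standard normal and let $u=\int e^{tz-t^2/2}\,\tau(dt)$, where $\tau$ is a probability measure on $[-b,b]$. Then*

$$E(u-1)^2\le2(2+b^2)^2e^{b^2}\,E\ln(1/u).$$

**Proof.** Let $m_i$ be the $i$th moment of $\tau$, and let $h=E(\sqrt u-1)^2$. Since $Eu=1$ and $\ln(1/u)\ge2(1-\sqrt u)$, one has $h\le E\ln(1/u)$. Since $e^y-1\le y+y^2e^{|y|}/2$,

$$E(u-1)^2=\iint(e^{tt'}-1)\,\tau(dt)\,\tau(dt')\le m_1^2+e^{b^2}m_2^2/2.$$

Now $m_1=E[(u-1)z]$ and $m_2=E[(u-1)(z^2-1)]$. Factor $u-1$ as $(\sqrt u-1)(\sqrt u+1)$ and apply the Cauchy-Schwarz inequality, with $(\sqrt u+1)^2\le2(u+1)$:

$$
\begin{aligned}
m_1^2&\le2h\,E[(u+1)z^2]=2h(2+m_2)\le h(2+b^2)^2;\\
m_2^2&\le2h\,E[(u+1)(z^2-1)^2]=2h(4+4m_2+m_4)\le2h(2+b^2)^2.
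\end{aligned}
$$

Substitute these in the preceding display. $\dashv$

**Lemma 4 (tilted signs)** *Let $0<\sigma\le1/2$ and $J=\lfloor\sigma^{-4}/30\rfloor$. For independent standard normals $G_1,\ldots,G_J$, define:*

$$C_j=e^{-\sigma^2/2}\cosh(\sigma G_j);\qquad S_j=e^{-\sigma^2/2}\sinh(\sigma G_j);\qquad A_j=\prod_{i<j}(C_i+\sigma S_i);$$

$$\delta_j=-(1-\sigma^2)\,E\left[\frac{A_jS_j}{1+A_j(C_j+\sigma S_j)}\right].$$

*Then $\delta_j\ge\sigma^3/700$ for each $j\le J$. Hence $\sum_{j\le J}\delta_j\to\infty$ as $\sigma\to0$.*

**Proof.** The factor $C_i+\sigma S_i$ is the average of $\exp(s\sigma G_i-\sigma^2/2)$ over a sign $s$ with mean $\sigma$. So it is positive, has mean $1$, and has second moment

$$\cosh(\sigma^2)+\sigma^2\sinh(\sigma^2)\le1+3\sigma^4.$$

Thus $A_j$ has mean $1$ and variance at most $e^{1/10}-1<1/8$. By Chebyshev's inequality, $A_j\ge1/2$ with probability at least $1/2$.

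Replacing $G_j$ by $-G_j$ changes the sign of $S_j$ and leaves $A_j$ and $C_j$ alone. Averaging over this symmetry,

$$\delta_j=(1-\sigma^2)\,\sigma\,E\left[\frac{A_j^2S_j^2}{(1+A_jC_j)^2-\sigma^2A_j^2S_j^2}\right]\ge\frac{3\sigma}4\,E\left[\frac{S_j^2}{(1/A_j+C_j)^2}\right].$$

The event $1\le|G_j|\le2$ is independent of $A_j$ and has probability greater than $1/4$. On that event, $|S_j|\ge\sigma/2$ and $C_j\le2$. So with probability at least $1/8$, the last integrand is at least $\sigma^2/64$. Therefore $\delta_j\ge3\sigma^3/2048\ge\sigma^3/700$. $\dashv$
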